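# CONVERGENCE AND OSCILLATION OF LAYERED MAX-FLOW ALGORITHMS FOR MULTILABELING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Yuan, Tai and Boykov solve total variation labeling problems with $n$ ordered labels by two augmented Lagrangian max-flow algorithms. The first updates every flow once per iteration, while the second updates the flows between layers twice. We ask whether the repeated update is needed, and answer this on pixel grids. For anisotropic total variation and exact subproblem solves, a sweep that updates every flow once is locally convergent at all strictly complementary saddle points if and only if $n\le3$, whatever the order of the updates. With four labels, isotropic or anisotropic total variation, and any penalty parameter, the first algorithm oscillates forever on an open set of data and starting values, although the minimizer is unique and binary. The repeated update restores local convergence for every $n$, provided the data constraints are strictly complementary. It does not give global convergence: with exact solves, the second algorithm has non-convergent orbits for every $n\ge4$.

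**Key words.** multilabeling, continuous max-flow, multi-block ADMM, convergence

## 1. Introduction

Segmentation, denoising and stereo reconstruction are often modeled as

$$\min_{u:\Omega\to\{1,\dots,n\}}\ \sum_{x\in\Omega}\rho_{u(x)}(x)+\alpha\,TV(u),\tag{1.1}$$

with arbitrary label costs $\rho_i$. Ishikawa [5] reduced the graph version of (1.1) to a minimum cut in a layered network. Pock et al. [7] gave a convex formulation over a continuous domain.

**1.1. Max-Flow Algorithms for Ordered Labels.** Building on the two-label method of Yuan, Bae and Tai [12], Bae et al. [1] formulated a max-flow problem over $n-1$ copies of the image. Spatial flows $q_i$ run inside the layers, and flows $p_i$ run between them. Their algorithms maximize an augmented Lagrangian over one flow at a time and then update the labeling as a multiplier. Algorithm 1 of [1] visits every flow once. Algorithm 2 visits $p_i$, then $q_i$, then $p_i$ again. The authors report that the second is more stable and use it in their experiments. For convergence they appeal to the classical theory of the alternating direction method of multipliers (ADMM).

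**1.2. ADMM with Many Blocks.** That theory covers two blocks, whereas here there are $2n-1$. Chen, He, Ye and Yuan [3] showed that three-block ADMM can diverge. Xu and Wang [11] recently found quadratic programs with an identity third block on which it cycles, including a computer-certified attracting cycle. These examples rely on specially chosen matrices. In a max-flow problem the objective is linear, the constraint matrix is a fixed incidence matrix, and only the capacities can be chosen.

Convergence is known after changing the method, for instance by shortening the multiplier step under an error bound [4]. For the two-label and Potts max-flow models, Sun, Tai and Yuan [8] designed convergent preconditioned methods. To our knowledge, convergence of the layered algorithms of [1] has been neither proved nor disproved.

**1.3. Motivations and Contributions.** The second update of $p_i$ looks redundant. We ask what it achieves, and whether a better order of updates could replace it. The results are as follows.

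- For $n\le3$ and anisotropic total variation, every order that visits each flow once is locally convergent at strictly complementary saddle points. For $n\ge4$ no such order has this property, for isotropic or anisotropic total variation (Section 3).
- For $n=4$, Algorithm 1 fails on an open set of data and starting values with a unique minimizer. If the penalty is large, the thresholded labeling keeps changing on more than a fifth of the image (Section 4).
- For every $n$, Algorithm 2 is locally convergent when the data constraints are strictly complementary. For $n\ge4$ it is not globally convergent (Section 5).

All subproblems are solved exactly, except that the positive result for Algorithm 2 also covers a linearized spatial step.

## 2. Related Works

We first recall the model and algorithms of [1], and then write the updates in a form suited to the analysis.

**2.1. The Max-Flow Model Revisited.** Let $\Omega$ be a rectangular pixel grid. Let $\nabla$ be the forward difference gradient, set to zero across the border, and let $\operatorname{div}=-\nabla^*$. The norm $|q(x)|$ is the Euclidean norm (*isotropic* case) or the maximum norm (*anisotropic* case). With $K=\{\operatorname{div}q:|q|\le\alpha\}$ we have $\alpha TV(\lambda)=\max_{a\in K}\langle\lambda,a\rangle$. The convex relaxation of (1.1) is

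$$\min_{1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_n=0}\ \sum_{i=1}^n\langle\lambda_{i-1}-\lambda_i,\rho_i\rangle+\alpha\sum_{i=1}^{n-1}TV(\lambda_i).\tag{2.1}$$

Its dual maximizes $\langle1,p_1\rangle$ subject to

$$\sigma_i:=\rho_i-p_i\ge0,\qquad |q_i|\le\alpha,\qquad r_i:=a_i+p_{i+1}-p_i=0,$$

where $a_i=\operatorname{div}q_i$. We call $\sigma_i$ the *slack* and $r_i$ the *residual*.

A feasible flow and a feasible $\lambda$ form a saddle point if $\sigma_i(\lambda_{i-1}-\lambda_i)=0$ and $a_i$ maximizes $\langle\lambda_i,\cdot\rangle$ over $K$. The saddle point is *strict in $p$* if $\sigma_i+\lambda_{i-1}-\lambda_i>0$ everywhere. It is *strict* if also $|q_i|<\alpha$ wherever $\nabla\lambda_i=0$. In the anisotropic case, this last condition is imposed on each component.

An iteration consists of a *sweep* followed by $\lambda\leftarrow\lambda-cr$. In a sweep, flows are replaced one at a time by maximizers of

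$$L_c=\langle1,p_1\rangle+\sum_i\langle\lambda_i,r_i\rangle-\frac c2\sum_i\|r_i\|^2$$

within their capacities, always using the latest values of the other flows. The two orders of [1] are:

**Algorithm 1:** $\ q_1,\dots,q_{n-1},\ p_1,\dots,p_n$.

**Algorithm 2:** $\ (p_1,q_1,p_1),\dots,(p_{n-1},q_{n-1},p_{n-1}),\ p_n$.

A sweep is *single-pass* if it visits every flow once, in a fixed order. A method is *locally convergent* at a saddle point if, from all starting values near it, $(p,a,\lambda)$ converges to the corresponding components of some saddle point.

**2.2. Updates as Averages.** Multiplying $p,q,\rho,\alpha$ by $c$, we may take $c=1$ in all proofs. Define the running multiplier $\mu_i=\lambda_i-r_i$, with $\mu_0=1$ and $\mu_n=0$ held fixed. The updates are

$$\sigma_i\leftarrow\big(\sigma_i+(\mu_i-\mu_{i-1})/d_i\big)_+,\qquad a_i\leftarrow\Pi_K(a_i+\mu_i),\tag{2.2}$$

where $\Pi_K$ is the projection onto $K$, $d_1=d_n=1$, and $d_i=2$ otherwise. An increase of $\sigma_i$ is subtracted from $\mu_i$ and added to $\mu_{i-1}$, so an unclipped update makes these two values equal. Sweep $k$ ends with $\mu=\lambda^{k+1}$. It starts from $\mu=\lambda^k-r^k$, which equals $2\lambda^k-\lambda^{k-1}$ for $k\ge1$.

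**LEMMA 2.1.** *Let $\Omega$ be partitioned into cells, and let a bar denote averaging over each cell. Suppose that $a^*+\phi\in K$ whenever $\bar\phi=0$ and $\|\phi\|_\infty\le\kappa$. Put $g=a_i-a^*+\mu_i$. If $\|g-\bar g\|_\infty\le\kappa$ and $a^*$ maximizes $\langle\bar g,\cdot\rangle$ over $K$, then the update of $q_i$ gives $a_i=a^*+g-\bar g$ and $\mu_i=\bar g$.*

*Proof.* The point $a^*+g-\bar g$ lies in $K$ and also maximizes $\langle\bar g,\cdot\rangle$. It is therefore the projection of $a^*+g$. $\square$

In particular, once $a_i-a^*$ has zero cell means, the update just averages $\mu_i$ over the cells.

## 3. Single-Pass Sweeps

Near a strict saddle point of a linear program the iteration is affine, as in Boley's analysis of two-block ADMM [2]. The quadratic relation used below between the eigenvalues of a sweep and those of the iteration appears in Sun, Luo and Ye [9].

**3.1. Two or Three Labels.**

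**PROPOSITION 3.1.** *In the anisotropic case with $n\le3$, every single-pass method is locally convergent at every strict saddle point, at a linear rate.*

*Proof.* Take as cells of layer $i$ the connected components of the level sets of $\lambda_i^*$. Edges inside a cell are unsaturated, so Lemma 2.1 applies near the saddle point. After one sweep, $a_i-a_i^*$ has zero cell means and $\sigma_i$ vanishes wherever $\sigma_i^*$ does.

From then on, each update acts on $\mu-\lambda^*$ as an orthogonal projection. If $T$ is the product of these projections, then $e^k=\lambda^k-\lambda^*$ satisfies

$$e^{k+1}=T(2e^k-e^{k-1}).\tag{3.1}$$

The updates of $p_1$ and $p_n$ set the error to zero on $\{\lambda_1^*=1\}$ and $\{\lambda_{n-1}^*=0\}$ in the first and last layer, respectively. These sets are unions of cells. Hence all the projections commute, except that of $p_2$ when $n=3$. Thus $T$ has the spectrum of a product of two orthogonal projections, which lies in $[0,1]$.

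Let $\mathcal F$ be the common fixed space of the projections. Both $\mathcal F$ and $\mathcal F^\perp$ are invariant. The residuals lie in $\mathcal F^\perp$, so the component of $e^k$ in $\mathcal F$ is constant. On $\mathcal F^\perp$ each eigenvalue $g$ of $T$ lies in $[0,1)$, and both roots of $z^2=g(2z-1)$ have modulus $\sqrt g$.

The component in $\mathcal F^\perp$ therefore decays geometrically, and so do the increments of $p$ and $a$. All errors are bounded by a constant times the initial error, so the affine description remains valid. The limit has zero residual and is fixed by each update, so it is a saddle point. $\square$

**3.2. An Image with Four Regions.** All our counterexamples use one construction. A *block* is a translate of $\{1,\dots,k\}\times\{1,\dots,l\}$, with $k,l\ge3$, in which the pixel $(k,l)$ has been moved to $(1,l+1)$. Place three blocks $P_1,P_2,P_3$ side by side, leaving at least three pixels between them and to the border. Let $H$ be the rest of $\Omega$, and put

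$$C_j=H\cup P_j,\qquad t_j=|H|/|C_j|,\qquad D=\operatorname{diag}(t_1,t_2,t_3).$$

Every rational triple in $(0,1)^3$ occurs as $(t_1,t_2,t_3)$. Indeed, to obtain $|H|:|P_1|:|P_2|:|P_3|=N_0:N_1:N_2:N_3$, take $l$ large, blocks of widths $N_j(l+8)$, and a grid of size $(N_0+\dots+N_3)l\times(l+8)$.

The *cells* of layer $j\le3$ are $C_j$ and the other two blocks. The *stencil* of a pixel consists of that pixel and its forward neighbors. No stencil meets two blocks. Each cell is covered by a connected family of overlapping stencils contained in it, which is the reason for moving the corner pixel.

For $0\le m\le1$, define $\lambda^{(m)}$ to be zero in all layers $j\ge4$, and otherwise by the following table.

| | $H$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|
| $\lambda_1$ | $m$ | $m$ | $1$ | $1$ |
| $\lambda_2$ | $m$ | $0$ | $m$ | $1$ |
| $\lambda_3$ | $m$ | $0$ | $0$ | $m$ |

We call the six entries equal to $m$ *floating*, and the others *pinned*.

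For $j\le3$, let $\chi_j=\sum_{i>j}1_{P_i}-\sum_{i<j}1_{P_i}$. Put $q_j^*=-\alpha\nabla\chi_j/|\nabla\chi_j|$, with $0/0=0$ and the quotient taken componentwise in the anisotropic case. Put $q_j^*=0$ for $j\ge4$.

Then $a_j^*$ maximizes $\langle g,\cdot\rangle$ over $K$ for every cellwise constant $g$ such that

$$g|_{P_i}\le g|_{C_j}\quad(i<j),\qquad g|_{P_i}\ge g|_{C_j}\quad(i>j).\tag{3.2}$$

A function with zero cell means is the divergence of a field carried by stencils inside the cells, where $q_j^*=0$. Hence Lemma 2.1 applies with $\kappa=\kappa_0\alpha$, where $\kappa_0>0$ depends only on the geometry.

Let $\sigma_1^*=\sigma_4^*=0$ on $H$, and $\sigma_j^*=\sigma_{j+1}^*=0$ on $P_j$. Let $\sigma_2^*=b>0$ on $H$, and let all other slacks equal $1$. Finally put

$$p_1^*=0,\qquad p_{i+1}^*=p_i^*-a_i^*,\qquad\rho^*=p^*+\sigma^*.\tag{3.3}$$

For these data, $(p^*,q^*,\lambda^{(m)})$ is a strict saddle point whenever $0<m<1$.

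**3.3. Four or More Labels.**

**PROPOSITION 3.2.** *Let $n\ge4$, with either norm. There is a grid on which, for all $c,\alpha>0$, some data have a strict saddle point at which no single-pass method is locally convergent.*

*Proof.* Take $D=\operatorname{diag}(\frac1{12},\frac1{24},\frac1{12})$, $b=1$ and $m=\frac12$. Consider small errors in the six floating entries and in five flows. These flows are $\sigma_2$ and $\sigma_3$ on $H$, and each $a_j$, $j\le3$, in the direction $1_H/|H|-1_{P_j}/|P_j|$. They join the six entries in a tree, so their errors correspond bijectively to residuals of total sum zero.

Only five updates act on such errors. The update of $q_j$ is the average $Q_j$ over $C_j$. Those of $p_2$ and $p_3$ are the averages $\Pi_2$ and $\Pi_3$ of adjacent layers on $H$. Thus (3.1) holds.

The spectrum of $T$ does not depend on the order. Indeed, $Q_1$ commutes with every factor except $\Pi_2$, and $Q_3$ with every factor except $\Pi_3$. Using cyclic shifts, which preserve the spectrum, we can move both next to $Q_2$. With $Q=Q_1Q_2Q_3$, this leaves $\Pi_3\Pi_2Q$ or $\Pi_2\Pi_3Q$. The second product is a cyclic shift of the adjoint of the first.

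On the range of $Q$, with the three cell values as coordinates, $Q\Pi_3\Pi_2=I-DB$, where

$$B=\frac14\begin{pmatrix}2&-2&0\\-1&3&-2\\-1&-1&2\end{pmatrix}.$$

The matrix $96DB$ has characteristic polynomial $X(X^2-11X+32)$. Hence $T$ has an eigenvector $e$ with eigenvalue $1-\theta_0$, where $\theta_0=(11-\mathrm i\sqrt7)/192$. For $\theta=\theta_0$, the equation

$$(z-1)^2+\theta(2z-1)=0\tag{3.4}$$

has the root

$$z_0=\frac{31+3\mathrm i\sqrt7}{32},\qquad|z_0|=1.$$

So $e^k=\delta\operatorname{Re}(z_0^ke)$ solves (3.1) and does not converge. Since $T^*$ fixes constants, $e$ has total sum zero, and we can choose initial flows with $r^0=e^{-1}-e^0$. All errors remain $O(\delta)$. For every small $\delta>0$, this is therefore an orbit of the algorithm. $\square$

## 4. Persistent Oscillation of Algorithm 1

The orbit above needs exact proportions and data with several minimizers. We now remove both restrictions. Slightly larger blocks make the oscillation grow, and one capacity constraint then limits its amplitude. A second constraint is touched at the bottom of the oscillation and pushes the labeling away from the minimizer.

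**PROPOSITION 4.1.** *Let $n=4$, with either norm. There are a grid $\Omega$, a region $P_1$ with $|P_1|>|\Omega|/5$, and $\kappa_1>0$ with the following property. Let $c,\alpha>0$ and $A=\min(1/3,\kappa_1c\alpha)$. For a nonempty open set of data and starting values, (2.1) has a unique minimizer, which is binary and has $\lambda_1=0$ on $P_1$, while Algorithm 1 gives*

$$\liminf_{k\to\infty}\max_{P_1}\lambda_1^k<0.1A,\qquad\limsup_{k\to\infty}\min_{P_1}\lambda_1^k>1.9A.$$

*The running averages of $\lambda^k$ do not converge to the minimizer either.*

For large $c$, thresholding at $1/2$ therefore changes the label of all of $P_1$ infinitely often. We will use the following observation here and in Section 5.2.

**LEMMA 4.2.** *Suppose that a sequence starts at or below $\beta$ and increases by at most $\iota$ per step. Suppose also that it decreases across every window of $L$ steps during which it is at least $\beta$. Then it never exceeds $\beta+L\iota$.*

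*Proof.* At the first violation, the preceding $L$ values exceed $\beta$. The value $L$ steps earlier was then larger still, a contradiction. $\square$

*Proof of Proposition 4.1.* Take $D=s\operatorname{diag}(\frac1{12},\frac1{24},\frac1{12})$. We choose a small $\delta>0$, then a rational $s<1$ sufficiently close to $1$, and finally a sufficiently small $\varepsilon>0$. Note that $|P_1|/|\Omega|\to11/46$ as $s\to1$.

*Step 1: the data.* Let $\rho=\rho^*+\tilde\rho$, where $|\tilde\rho_1|<\varepsilon$ and $\varepsilon<\tilde\rho_{i+1}-\tilde\rho_i<2\varepsilon$ at every pixel. The constant $b$ is fixed in Step 3. Then

$$r_i=(a_i-a_i^*)+(\sigma_i-\sigma_i^*)-(\sigma_{i+1}-\sigma_{i+1}^*)+\tilde\rho_{i+1}-\tilde\rho_i.$$

A small positive slack $\sigma_4$ on $H$ cancels the total residual of the floating entries. The remaining residual can be removed by $O(\varepsilon)$ changes of unsaturated flows.

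The resulting flow forms a saddle point with $\lambda^{(0)}$. By complementarity, every minimizer is constant on cells and takes equal values across positive slacks. So $\lambda^{(0)}$ is the only minimizer.

*Step 2: a reduced iteration.* Suppose for now that Lemma 2.1 applies to all spatial updates. Suppose also that every updated slack, other than $\sigma_2$ on $C_1$, is zero or positive according as $\sigma^*$ is. Step 5 verifies both assumptions.

After the spatial updates, $\mu$ is constant on each region. Let $x_j^k$ be the value of $\mu_j$ on $C_j$ at this point of sweep $k$. Let $u^k,v^k$ be the means over $H$ of $\sigma_2^k-b$ and $\sigma_3^k-1$, and let $f^k=|H|^{-1}\sum_{P_1}\sigma_2^k$. The means of $-r_j^k$ over $C_j$ form the vector

$$\eta^k=D(u^k+f^k,\ v^k-u^k,\ -v^k)^T+O(\varepsilon),$$

whose last term is independent of $k$. By (2.2),

$$\begin{aligned}
u^{k+1}&=u^k+\tfrac12(x_2^k-x_1^k)+J_2^k,& f^{k+1}&=J_1^k,\\
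v^{k+1}&=v^k+\tfrac12(x_3^k-x_2^k)+\tfrac12(u^{k+1}-u^k),\quad& x^{k+1}&=x^k+2\eta^{k+1}-\eta^k.
\end{aligned}\tag{4.1}$$

Here $J_1\ge0$ records slack opening on $P_1$, and $J_2\ge0$ records clipping on $H$. We call a step with $J_a>0$ a *contact of type $a$*.

The pinned entries form chains of length at most two, each tied to a terminal. Their mean errors obey (3.1), with forcing linear in $f$, $J_1$ and $\tilde\rho$. In each chain, $T$ is a product of at most two projections with no common nonzero fixed vector. These subsystems are stable by the proof of Proposition 3.1.

Slacks that initially vary by $O(\varepsilon)$ within a region continue to do so. Indeed, after the first sweep, $\sigma_1$ and $\sigma_2$ are each updated by the same nonexpansive map at every pixel of the region. Where $\sigma_3$ is positive, the increment of $\sigma_3-\sigma_2/2$ is constant on the region. The same holds for $\sigma_4-\sigma_3$ where $\sigma_4$ is positive.

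*Step 3: modal coordinates.* The linear part of the reduced iteration has simple eigenvalues $1,z,\bar z$, where $z\to z_0$ as $s\to1$. All its other eigenvalues lie uniformly inside the unit disc, and $h:=|z|-1>0$. These facts, and (4.4) below, are verified in Appendix A.

Let $m$ be the mean of $\lambda$ over all floating entries, weighted by area. This is the coordinate for the eigenvalue $1$. Let $\xi\in\mathbb C$ be the coordinate for $z$, and let $Y$ collect the stable coordinates. For a vector $w$ with $w_1=1$ and a number $\gamma\ne0$,

$$x_j=m+\operatorname{Re}(w_j\xi)+O(|Y|+\varepsilon),\qquad u+\tfrac12(x_2-x_1)=\operatorname{Re}(\gamma\xi)+O(|Y|+\varepsilon).$$

Choose $b=|\gamma|A$. Until Step 5, measure all reduced variables and $\varepsilon$ in units of $A$. Then

$$m^{k+1}=m^k+\tfrac s{48}J_1^k-\bar\varepsilon,\qquad\xi^{k+1}=z\xi^k+\beta_1J_1^k+\beta_2J_2^k+O(\varepsilon),\tag{4.2}$$

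with $\varepsilon<\bar\varepsilon<2\varepsilon$. The vector $Y$ is contracted at each step and receives an input $O(J_1+J_2+\varepsilon)$. The contacts are

$$J_1=\tfrac{|P_1|}{2|H|}\big(-m-\operatorname{Re}\xi+O(|Y|+\varepsilon)\big)_+,\qquad J_2=\big(-|\gamma|-\operatorname{Re}(\gamma\xi)+O(|Y|+\varepsilon)\big)_+.\tag{4.3}$$

At $s=1$ we have

$$\begin{gathered}|w_2|=\tfrac12,\quad|w_3|=\tfrac1{\sqrt2},\quad c_1:=\operatorname{Re}\frac{\beta_1}{z_0}>0,\quad c_2:=\operatorname{Re}\frac{\gamma\beta_2}{|\gamma|z_0}>0,\\ z_0\text{ is not a root of unity},\qquad\gamma/|\gamma|\notin\{z_0^j:j\in\mathbb Z\}.\end{gathered}\tag{4.4}$$

The state $m=\xi=1$, $Y=0$ is realized by taking $a=a^*$, the corresponding slacks, and suitable cellwise constant $\lambda_j$. We allow all starting values within $\varepsilon$ of these. One sweep puts them in the setting of Step 2, with an error $O(\varepsilon)$.

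*Step 4: the orbit is trapped.* Put $R=|\xi|$, $\ell_1=R-m$ and $\ell_2=R-1$. We prove by induction that

$$\ell_1,\ell_2\le2\delta,\qquad|R-1|+|m-1|+|Y|\le\sqrt\delta.\tag{4.5}$$

Constants below are independent of $\delta,s,\varepsilon$, and $o(1)$ refers to $\delta\to0$.

By (4.3), a contact of type 1 requires $\xi/R$ to lie in an arc of length $o(1)$ about $-1$. A contact of type 2 requires it to lie in such an arc about $-\bar\gamma/|\gamma|$. The argument of $\xi$ advances by $\arg z_0+o(1)$ per step. By (4.4), the two arcs are disjoint, and the time between successive visits to their union tends to infinity as $\delta\to0$.

At each visit, $|Y|$ is therefore at most $o(1)$ times the largest earlier contact, plus $O(\varepsilon)$. Since $\ell_a\le2\delta$, it follows inductively from (4.3) that $J_1,J_2,|Y|=O(\delta)$ at all times, and that $|Y|=o(\delta)$ at visits. In particular, a contact of type $a$ requires $\ell_a\ge-\delta$. From (4.2),

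$$R^{k+1}-R^k=hR^k-(c_1+o(1))J_1^k-(c_2+o(1))J_2^k+O(\varepsilon).\tag{4.6}$$

Thus every contact lowers both $\ell_1$ and $\ell_2$ by at least a fixed multiple of its size, while the remaining terms raise them by $O(h)$ per step.

Choose $L=L(\delta)$ so that $1,z_0,\dots,z_0^{L-1}$ are $\delta$-dense in the circle. Take $s$ so close to $1$ that $L|z-z_0|=o(\delta)$. Suppose that $\ell_a\ge\delta$ throughout a window of $L$ steps. The contacts in this window have total size $O(\delta)$, so they shift the phase by $O(\delta)$. The phase then comes within $O(\delta)$ of the center of arc $a$, where (4.3) gives $J_a\ge\mathrm{const}\cdot\delta$. Hence $\ell_a$ decreases across the window, and Lemma 4.2 gives $\ell_a\le\delta+O(Lh)\le2\delta$.

It follows that $R\le1+2\delta$. The mean $m$ rises only at contacts of type 1, where $m\le R+\delta$. So $m\le1+O(\delta)$ always.

For the lower bounds, let $\Phi=R+\Lambda m$ with $\Lambda=96c_1$. By (4.2), (4.6) and $\varepsilon\ll h$, this quantity can fall only at a contact of type 2. There $R\ge1-\delta$ and $m\ge R-2\delta$, and the fall is $O(\delta)$. Thus $\Phi\ge1+\Lambda-O(\delta)$ always. Together with the upper bounds, this gives $R,m=1+O(\delta)$ and closes the induction.

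*Step 5: the assumptions of Step 2.* In the original units, (4.4) and (4.5) give

$$-o(A)\le x_1\le2A+o(A)<1,\qquad A/4\le x_2,x_3\le2A.$$

The pinned values are within $o(A)$ of $0$ or $1$. Hence (3.2) holds with a margin. Note that it places no lower bound on $x_1$. In Lemma 2.1 we have $\|g-\bar g\|_\infty=O(A)$, so the lemma applies if $\kappa_1$ is a small multiple of $\kappa_0$.

The same bounds keep the prescribed zero slacks at zero. For $\sigma_4$ on $H$, use that the value of $\mu_3$ it meets is $(x_1+x_2)/4+x_3/2+o(A)>0$. The positive slacks stay positive, because $|v|\le2A+o(A)<1$ by Appendix A and the pinned slacks change by $o(A)$. The assumptions therefore propagate along with (4.5).

Finally, on $P_1$ we have $\lambda_1^{k+1}=A(1+\cos\arg\xi^k+o(1))$, and $\arg\xi^k$ advances by about $0.25$ per step. This gives both stated inequalities. Since $m^k=A+o(A)$ for all $k$, while $m=0$ at the minimizer, averaging does not help. $\square$

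## 5. The Repeated Update

**5.1. Local Convergence.** The next proof combines two known ideas. A symmetric Gauss–Seidel pass over a quadratic block acts as a joint update with a proximal term (Li, Sun and Toh [6]). Sequential ADMM has an energy estimate when each constraint involves only two blocks (Wei and Ozdaglar [10], for consensus problems). Near a solution, the repeated update merges $p_i$ and $q_i$ into one block, and then each conservation law involves only two blocks.

We also allow the linearized step $q_i\leftarrow\Pi_{|q|\le\alpha}(q_i-\tau\nabla\mu_i)$, with $0<\tau\le\|\operatorname{div}\|^{-2}$ in the scaling $c=1$. It subtracts the proximal term $\frac12\|q_i-q_i^k\|_S^2$ from $L_c$, where $S=\tau^{-1}I-\operatorname{div}^*\operatorname{div}$. For the exact step, put $S=0$.

**PROPOSITION 5.1.** *For every $n\ge2$, every $c>0$ and either norm, Algorithm 2 with exact or linearized spatial steps is locally convergent at every saddle point that is strict in $p$.*

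*Proof.* Let all variables denote differences from their saddle values, and let $\Delta$ denote the change during iteration $k$. Let $E_i$ be multiplication by the indicator of $\{\sigma_i^*>0\}$. Near the saddle point, updates of $p_i$ are unclipped on this set and saturated off it.

After the triple $(p_i,q_i,p_i)$, the value of $\mu_i$ is

$$\hat\lambda_i^k=\lambda_i^k-(a_i^{k+1}-p_i^{k+1}+p_{i+1}^k),\qquad\text{and}\qquad\lambda_i^{k+1}=\hat\lambda_i^k-\Delta p_{i+1}.\tag{5.1}$$

With $\lambda_0=\hat\lambda_n=0$, the last update of $p_i$ gives

$$E_i(\lambda_{i-1}^{k+1}-\hat\lambda_i^k)=0,\qquad p_i^{k+1}=E_ip_i^{k+1}.\tag{5.2}$$

The second update of $p_i$ raises $\mu_i$ by $E_i\Delta a_i/d_i$. So the value of $\mu_i$ just after the spatial update is $\hat\lambda_i^k-E_i\Delta a_i/d_i$. Monotonicity of the normal cone of $\{|q|\le\alpha\}$ now yields

$$\langle\hat\lambda_i^k,a_i^{k+1}\rangle\ge\langle S_i\Delta q_i,q_i^{k+1}\rangle,\qquad S_i=S+\operatorname{div}^*E_i\operatorname{div}/d_i\succeq0.$$

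Summing over $i$ and using (5.2), we obtain

$$\sum_{i=1}^{n-1}\Big[\langle\hat\lambda_i^k,a_i^{k+1}-p_i^{k+1}\rangle+\langle\lambda_i^{k+1},p_{i+1}^{k+1}\rangle\Big]\ge\sum_{i=1}^{n-1}\langle S_i\Delta q_i,q_i^{k+1}\rangle.$$

By (5.1), twice the bracket equals

$$\|\lambda_i^k\|^2+\|p_{i+1}^k\|^2-\|\lambda_i^{k+1}\|^2-\|p_{i+1}^{k+1}\|^2-\|\lambda_i^k-\hat\lambda_i^k\|^2.$$

Hence $V=\sum_{i<n}(\|\lambda_i\|^2+\|p_{i+1}\|^2+\|q_i\|_{S_i}^2)$ satisfies

$$V^{k+1}\le V^k-\sum_{i<n}\big(\|\lambda_i^k-\hat\lambda_i^k\|^2+\|\Delta q_i\|_{S_i}^2\big).\tag{5.3}$$

After the iteration we have $r=-\Delta\lambda$, $p_1=E_1(a_1+p_2-r_1)$ and $a_i=r_i+p_i-p_{i+1}$. So $p$, $a$, $\lambda$ and $\|q\|_S$ are all $O(\sqrt{V^k})$. Each update is Lipschitz in these quantities. Therefore (5.3) holds for all $k$ if the initial error is small enough.

It follows that $\hat\lambda^k-\lambda^k\to0$ and $\|\Delta q_i\|_{S_i}\to0$. By (5.1) and (5.2),

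$$\Delta\lambda_i=-\Delta p_{i+1}+o(1),\qquad\Delta p_{i+1}=-E_{i+1}(\hat\lambda_{i+1}^k-\hat\lambda_{i+1}^{k-1})+o(1).$$

Starting from $\hat\lambda_n=0$, downward induction on $i$ gives $\Delta\lambda_i\to0$, that is, $r\to0$. Passing to the limit in the optimality conditions shows that any cluster point is a saddle point. It is close to the original one, so it is strict in $p$ with the same $E_i$. When centered at this cluster point, $V$ is nonincreasing and tends to zero along a subsequence. Hence $V\to0$, which proves convergence. $\square$

**5.2. Failure of Global Convergence.** The proof needs the two updates of $p_i$ to be clipped at the same pixels. If only the first is clipped, the sweep can feed energy into an oscillation.

**PROPOSITION 5.2.** *Let $n\ge4$, with either norm. There is a grid on which, for all $c,\alpha>0$, there are data and starting values such that the multipliers of Algorithm 2 with exact updates do not converge.*

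*Proof.* Use (3.3) with $t_1=\omega$, $t_2=t_3=t=\frac34\omega^2$, and $\omega>0$ small and rational. We perturb the same six entries and five flows as in Proposition 3.2. Deviations from $\lambda^{(1/2)}$ are measured in units of $b$. We construct an orbit that is bounded in these units and independent of $b$. For small $b$, Lemma 2.1 then applies throughout, and only $\sigma_2$ on $H$ can switch between zero and positive.

*Step 1: the sweep.* On $H$, now put $u=\sigma_2/b$ and $v=(\sigma_3-1)/b+\frac12$. Let $X_j^k$ be the mean deviation of $\mu_j$ over $C_j$ at the start of sweep $k$. Then

$$X^{k+1}=X^k+2\eta^{k+1}-\eta^k,\qquad\eta=\big(\omega(u-1),\ t(v-u+\tfrac12),\ t(\tfrac12-v)\big).\tag{5.4}$$

On $H$, the deviations of $\lambda_2^k$ and $\lambda_3^k$ have a common value $h^k$. Both $\mu_2$ and $\mu_3$ start the sweep there at $\bar h=2h^k-h^{k-1}$. The initial values of $X,u,v,h,\bar h$ can be prescribed freely through the slacks, $\lambda$, $a_2$ and $a_3$. Suppose that

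$$2u^k+\bar h\le X_1.\tag{5.5}$$

Then the first update of $p_2$ sets its slack on $H$ to zero. Applying the updates $q_2,p_2,p_3,q_3,p_3$ in turn gives

$$\begin{aligned}u^{k+1}&=\tfrac12\big(X_2-X_1+(1+t)u^k\big)_+,&g&=X_2+tu^k-u^{k+1},\\4h^{k+1}&=(1+t)g+2X_3+(1-t)\bar h,\quad&v^{k+1}&=v^k+h^{k+1}-g,\end{aligned}\tag{5.6}$$

where $g$ is the deviation of $\mu_2$ on $H$ before $p_3$ is updated.

Appendix B puts this system into modal form. Let $\omega_1=\omega+t/2$ and $U^k=\sum_{j\le k}(2/3)^{k-j}u^j$. Start with $u^0=0$ and no component in the rapidly decaying modes. There are then coordinates $\xi\in\mathbb C$ and $y\in\mathbb R$ such that

$$\begin{aligned}\xi^{k+1}&=z_\omega\xi^k-\tfrac{\mathrm i\omega}2(1+O(\omega))u^k,\qquad z_\omega=1+\mathrm i\omega-\omega^2+O(\omega^3),\\y^{k+1}&=y^k+\omega_1(u^k-1),\\u^{k+1}&=\tfrac12\big(\operatorname{Re}\xi^k-y^k+u^k+O(\omega U^k)\big)_+,\end{aligned}\tag{5.7}$$

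and

$$\tfrac12(X_2-X_3)=\operatorname{Re}\xi+O(\omega^2U),\qquad\bar h-X_1=-\tfrac13\operatorname{Re}\xi-y+O(\omega|\xi|+U).\tag{5.8}$$

Note that $|z_\omega|=1-\omega^2/2+O(\omega^3)$.

*Step 2: an invariant range.* Choose $\delta$ small, then $R_0$ large, then $\omega$ small. Start from $\xi=y=2R_0$, and put $R=|\xi|$. We prove by induction that

$$u\le2\delta R,\qquad(1-\delta)R\le y\le2R,\qquad R_0\le R\le1/(4\omega).\tag{5.9}$$

While (5.9) holds, $R$ changes by a factor $1+O(\omega)$ per step, so $U\le7\delta R$. Then (5.8) implies (5.5), and (5.7) preserves the bound on $u$.

Moreover, $u>0$ requires $|\arg\xi|=O(\sqrt\delta)$. The forcing in (5.7) is then almost perpendicular to $\xi$. With $\varkappa=1/100$, this gives

$$\big|R^{k+1}-|z_\omega|R^k\big|\le\varkappa\omega_1u^k.\tag{5.10}$$

In a window of $L=\lceil8/\omega\rceil$ steps, $\xi$ makes more than a full turn, and $R$ changes by less than one percent.

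*Lower bound for $y$.* The quantity $\ell=(1-\delta/2)R-y$ has increments at most $\omega_1(1-u/2)$. Suppose that $\ell\ge0$ throughout a window. On at least $\sqrt\delta/(2\omega)$ of its steps we have $\cos\arg\xi\ge1-\delta/8$, and the next value of $u$ is at least $\delta R_0/8$. So the change of $\ell$ across the window is at most $9-\delta^{3/2}R_0/32<0$. Lemma 4.2 gives $\ell\le9\le\delta R/2$.

*Upper bound for $y$.* If $y\ge\frac32R$, then $u=0$, and $y-2R$ changes by at most $-\omega+2\omega^2R<0$. If $y<\frac32R$, one step cannot take $y$ above $2R$.

*Upper bound for $R$.* By (5.10), the increment of $R-\varkappa y$ is at most $\varkappa\omega_1-\omega^2R/3$. This is negative for $R\ge4\varkappa/\omega$. Hence $R-\varkappa y\le5\varkappa/\omega$, and $y\le2R$ gives $R<1/(4\omega)$.

*Lower bound for $R$.* Consider a window that starts with $R\le3R_0$. The recursion for $u$ is a contraction with slowly varying input. After $j$ steps it gives $u=(\operatorname{Re}\xi-y)_++O(\omega+2^{-j})$, with a constant depending on $R_0$. As $\omega\to0$, the iterates therefore follow, uniformly over such windows and in the time $\omega k$, the Lipschitz system

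$$\dot\xi=\mathrm i\xi-\tfrac{\mathrm i}2u,\qquad\dot y=u-1,\qquad u=(\operatorname{Re}\xi-y)_+.$$

Along this system, the derivative of $|\xi|^2$ is $u\operatorname{Re}\dot\xi$. Consequently

$$\mathcal E=|\xi|^2-\tfrac12(\operatorname{Re}\xi-y)_+^2-y\qquad\text{satisfies}\qquad\dot{\mathcal E}=(u-1)^2.$$

Since $u=0$ for at least half a turn, $\mathcal E$ increases across the window when $\omega$ is small.

Under (5.9) we have $0.99R^2\le\mathcal E\le R^2$. So a window that starts with $R>3R_0$ also ends with $\mathcal E$ above its value at time zero. Dividing time into consecutive windows, we find $\mathcal E\ge\mathcal E^0$ at every endpoint. Hence $R>R_0$ throughout, which completes the induction.

The orbit is thus bounded, and $\xi$ rotates forever with $|\xi|\ge R_0$. By (5.8), $X_2-X_3$ does not converge, so neither does $\lambda^k$. $\square$

## 6. Conclusions and Future Topics

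From four labels on, no reordering of a single-pass sweep can replace the repeated update of Algorithm 2. The obstruction is a layer in which three non-commuting averages meet. Repeating the update of $p_i$ removes this obstruction near saddle points that are strict in $p$, but neither algorithm converges for all data and starting values.

Our counterexamples use exact spatial updates and constructed starting values. We have not shown failure from the zero initialization or with the linearized step. We also leave open global convergence for $n\le3$, and the isotropic version of Proposition 3.1.

## Appendix A. Coefficients for Section 4

Without contacts and data perturbation, and with $f=0$, system (4.1) gives $\eta^{k+1}-\eta^k=-DBx^k$. Its five eigenvalues in the variables $(x,u,v)$ are $1$ and the roots of (3.4) for $\theta=s\theta_0$ and $\theta=s\bar\theta_0$. The product of the two roots of (3.4) is $1-\theta$, so at $s=1$ the partner of $z_0$ has modulus $|1-\theta_0|<1$. The variable $f$ adds the eigenvalue $0$.

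Differentiating (3.4) gives

$$\frac{d\log|z|}{ds}\Big|_{s=1}=\tfrac12\operatorname{Re}\big[(1-\bar z_0)(2-\bar z_0)\big]=-\frac{15}{1024},$$

so $|z|>1$ for $s$ slightly below $1$.

Now let $s=1$. The eigenvector for $z_0$ has components

$$w=\Big(1,\ \frac{-3+\mathrm i\sqrt7}8,\ \frac{-1-\mathrm i\sqrt7}4\Big),\qquad u_0=1+\mathrm i\sqrt7,\qquad v_0=\frac{-3+\mathrm i\sqrt7}2.$$

Thus $|v_0|=2$ and $\gamma=z_0u_0=(5+17\mathrm i\sqrt7)/16$.

To find $\beta_1$ and $\beta_2$, let $z$ denote the time shift and put $\nu=-12(z-1)^2/(2z-1)$. Eliminating $x$ from (4.1) gives

$$(4\nu-3)u+v=\frac{2J_1}z+\frac{4\nu J_2}{z-1},\qquad(4\nu-3)v=(2\nu-1)u,$$

and hence

$$u=\frac{4\nu-3}{16\nu^2-22\nu+8}\Big(\frac{2J_1}z+\frac{4\nu J_2}{z-1}\Big).$$

The coefficient of $J_a$ has residue $u_0\beta_a/2$ at $z_0$. At that point, $4\nu-3=-u_0/4$, $32\nu-22=-2\mathrm i\sqrt7$ and $\nu'/\nu=2z_0/((z_0-1)(2z_0-1))$. Therefore

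$$\beta_2=\frac{2-\bar z_0}{2\mathrm i\sqrt7},\qquad\beta_1=-\frac{\beta_2}{2\gamma},\qquad\operatorname{Re}\frac{\gamma\beta_2}{z_0}=\frac9{16},\qquad\operatorname{Re}\frac{\beta_1}{z_0}=\frac{4623}{131072}.$$

Finally, $\zeta=(-3+\mathrm i\sqrt7)/4$ is not a root of unity, since $\zeta+\bar\zeta=-3/2$ is not an algebraic integer. The identities $z_0^2=\zeta^8$ and $(\gamma/|\gamma|)^2=\zeta^9$ give the rest of (4.4).

## Appendix B. Modal Form for Section 5.2

Put $M=(X_2+X_3)/2$, $N=(X_2-X_3)/2$ and $y=X_1-M-2\omega_1u$. The recursion for $y$ in (5.7) follows from (5.4). The sum $X_1/\omega+2M/t$ is conserved, so $M$ is bounded whenever $y$ and $u$ are.

Let $z$ denote the time shift, and put $\psi=2z^{-1}-z^{-2}$ and $\Gamma=4-(1-t)\psi$. With $G=g-M$ and $W^k=h^{k+1}-M^k$, the linear equations in (5.4) and (5.6) become

$$\begin{gathered}(z-1)N=t(2z-1)(v-u/2),\qquad G=N+(t-z)u,\qquad(z-1)v=W-G,\\\Gamma W=(1+t)G-2N+\tfrac t2(1-t)\psi(z-1)u,\qquad\bar h-M=\psi\big(W+\tfrac t2(z-1)u\big).\end{gathered}$$

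Elimination gives

$$\big[\Gamma(z-1)^2+t(2z-1)(\Gamma+1-t)\big]N=tF(z)u.$$

Here $F$ is a combination of $z^{-2},\dots,z^2$ with bounded coefficients, and $F(1)=2(1-t)$.

Multiplied by $z^2$, the bracket is a quartic that tends to $(4z^2-2z+1)(z-1)^2$ as $\omega\to0$. Two of its roots are therefore simple with modulus near $1/2$. The other two satisfy

$$(z-1)^2=-\omega^2(2z-1)(1+O(\omega^2)),$$

so they are $z_\omega$ and $\bar z_\omega$.

The transfer function from $u$ to $N$ has residue $\frac\omega{4\mathrm i}(1+O(\omega))$ at $z_\omega$. Its constant term and its residues at the two small roots are $O(t)$. Partial fractions now give the recursion for $\xi$ and $N=\operatorname{Re}\xi+O(tU)$. Substituting this into (5.6) gives the recursion for $u$.

Finally, $\bar h-M$ equals $-(1-t)\psi N/\Gamma$ plus a causal filter of $u$ of size $O(U)$. Since $\psi/\Gamma=\frac13+O(\omega)$ at $z_\omega$, we obtain (5.8).
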